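# A universal $t^{-1/2}$ law at weak noise in normalized networks of rectified neurons with symmetric random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization can hold a linear network at the edge of stability, where correlations decay as $t^{-\alpha}$ with an exponent inherited from the connectivity spectrum. A constant input destroys this state. We prove that criticality returns when the neurons are rectified, and that the exponent becomes universal. The model has instantaneous divisive normalization, uniform inhibition and a positive tonic input. Its couplings are symmetric and orthogonally invariant, with no upper outliers and a centered, atomless spectrum of edge exponent $-1<\alpha\le1$. We consider large networks, long times and weak noise, in that order. Above an explicit coupling strength, the full nonlinear dynamics keeps the bulk of its Jacobian spectrum at the stability edge at all but a vanishing fraction of times. We compute the limiting correlation function of the rate fluctuations. It decays as $t^{-1/2}$ for every such $\alpha$.

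## Introduction

Neural activity stays correlated for much longer than the time constant of a neuron, often with an approximately algebraic decay [1]. A linear network $\dot x=-x+Mx+\xi$ with symmetric $M$ behaves this way only if its spectrum ends exactly at 1. If the eigenvalue density vanishes there as $(1-\lambda)^\alpha$, the correlations decay as $t^{-\alpha}$ [2]. McClain *et al.* [3] found that one pooled gain, of the kind known as normalization [4], supplies the required tuning. They linearized about the active fixed point and concluded that the exponent is the $\alpha$ of the connectivity.

Two difficulties remain. The first is that the input must vanish. A constant drive opens a gap, just as a field destroys the transition of the spherical spin glass [5]. The second is that firing rates cannot be negative. After rectification the dynamics no longer separates into eigenmodes. The Jacobian depends on which neurons are active, and that set is chosen by a trajectory in a nonconvex landscape. The analysis of a single fixed point does not tell us what such a network does.

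Earlier work falls into three groups. The first obtains marginal stability from many adaptive variables, such as plastic synapses [6] or a gate on every neuron [7]. The second is the physics of glasses, which predicts marginality, algebraic relaxation and long-term memory throughout a phase [8, 9]. Closest to our setting are random replicator and Lotka–Volterra systems, whose equilibria solve the same equations as those of a rectified network at fixed gain. For Gaussian couplings, replica calculations predict a marginal phase that begins when half of the units are active [10, 11].

The third group is rigorous. Quadratic spherical models can be solved explicitly [12, 13]. For spherical $p$-spin models, Sellke [14] proved that low-temperature Langevin dynamics reaches the threshold energy in the pure case. Huang and Sellke [15] proved that, without a field, it does not find gapped minima in dimension-free time. These last two results do not determine the correlation function.

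Here we prove marginality and determine the weak-noise correlation function for a rectified, driven, normalized network, starting from any bounded state chosen independently of the couplings. The critical region is open in all parameters of the circuit. Rectification also erases the edge exponent of the connectivity: the decay is $t^{-1/2}$ even for $\alpha\le0$, where the linear network has no power law.

## Setup

We write $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\bar a=\langle\mathbf 1,a\rangle$. For matrices, $\|X\|$ is the operator norm, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|X\|_2^2=\operatorname{tr}X^TX$. The neurons have voltages $x_i$ and rates $r_i=(x_i)_+$, and obey

$$
dx=F(x)\,dt+\sqrt{2D}\,dB,\qquad
F(x)=-x+g\,\big[cJr+(I-m\bar r)\mathbf 1\big],\qquad
g=\frac1{\sigma^2+\|r\|^2}.\tag{1}
$$

Here $B$ is a standard Brownian motion in $\mathbb R^N$. The coupling $c$, inhibition $m$, input $I$ and constant $\sigma$ are positive. The initial state is independent of $J$ and $B$, with $\|x(0)\|$ bounded uniformly in $N$. After dividing $x$ by $\sqrt N$, a fixed $D$ corresponds to the noise of order $1/N$ simulated in Ref. [3].

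The couplings are $J=O\,\mathrm{diag}(\lambda_i)\,O^T$, with $O$ Haar distributed on $SO(N)$. We assume the following.

- The $\lambda_i$ are uniformly bounded, and their distribution converges to an atomless law $\rho$ of mean zero.
- The largest $\lambda_i$ converges to the right end $\lambda_+$ of the support of $\rho$.
- Near $\lambda_+$, the law $\rho$ has a density comparable to $(\lambda_+-\lambda)^\alpha$, with $-1<\alpha\le1$.

By conditioning, the $\lambda_i$ may be random and independent of $O$, with these properties holding in probability. This covers the Gaussian Orthogonal Ensemble (GOE).

Let $P$ be the projection on the neurons with $x_i>0$, let $\phi=\operatorname{tr}P$ be the active fraction, and put $\kappa=cg$. The Jacobian of $F$ is $-1+\kappa JP$ plus a bounded term of rank at most two. Its bulk is therefore governed by the active block of $J$. Define

$$
H(\omega)=\Big[\int\frac{\rho(d\lambda)}{\omega-\lambda}\Big]^{-1},\qquad
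z_\phi(\omega)=\omega-(1-\phi)H(\omega),\qquad
\Lambda(\phi)=\inf_{\omega>\lambda_+}z_\phi(\omega).\tag{2}
$$

We will see that every principal block of size $\phi N$ has the same limiting spectrum $\rho_\phi$, with right edge $\Lambda(\phi)$. The bulk of the Jacobian thus ends at $R-1$, where

$$R=\kappa\Lambda(\phi).$$

A linear network on such a block, tuned by hand to $R=1$, would have correlation function $D\,\mathcal C_\phi$ per neuron, with

$$
\mathcal C_\phi(\tau)=\int\frac{e^{-\mu\tau}}{\mu}\,\rho_\phi(d\lambda),\qquad \mu=1-\frac{\lambda}{\Lambda(\phi)}.\tag{3}
$$

## Results

The mean activity pattern of Eq. (1) may drift slowly, so we measure correlations through increments of the rates.

**Theorem.** *Under the assumptions above, let*

$$
c\ \ge\ c_{crit}=\frac{\sigma^2+\pi I^2/m^2}{\Lambda(1/2)}.\tag{4}
$$

*There is $\delta>0$ with the following property. For every $\varepsilon>0$ and $\tau_0<\infty$ there is $D_0>0$ such that, for fixed $0<D<D_0$ and $T\ge D^{-2}$, with probability tending to one as $N\to\infty$, all $t\in[0,T]$ outside a set of length $\varepsilon T$ satisfy*

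$$
|R(t)-1|\le\varepsilon,\qquad \delta\le\phi(t)\le1-\delta,\tag{5}
$$

$$
\sup_{0\le\tau\le\tau_0}\left|\frac{\|r(t+\tau)-r(t)\|^2}{2D\phi(t)}-\big[\mathcal C_{\phi(t)}(0)-\mathcal C_{\phi(t)}(\tau)\big]\right|\le\varepsilon.\tag{6}
$$

*Moreover, $\mathcal C_\phi(0)$ is finite, and there is a continuous positive function $A$ such that*

$$
\mathcal C_\phi(\tau)\sim A(\phi)\,\tau^{-1/2}\qquad(\tau\to\infty),\tag{7}
$$

*uniformly for $\delta\le\phi\le1-\delta$.*

For the GOE with spectrum $[-2,2]$, we have $\Lambda(\phi)=2\sqrt\phi$. The ratio $\mathcal C_\phi(\tau)/\mathcal C_\phi(0)\sim\sqrt{2/\pi\tau}$ is then exactly the function found for linear neurons in Ref. [3]. For the arcsine law on $[-2,2]$, which has $\alpha=-1/2$, we have $\Lambda(\phi)=2\sqrt{\phi(2-\phi)}$ and the decay is again $\tau^{-1/2}$.

We first describe the active block and the approximate fixed points. An energy balance then excludes $R>1$, and a sum rule for the response excludes $R<1$. The correlations follow at the end.

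Throughout, "whp" means with probability tending to one as $N\to\infty$ with everything else fixed, and $o_N(1)$ tends to zero in probability in that limit. Constants $C$ depend only on the model and the bound on $\|x(0)\|$.

The function $F(x)+x$ is bounded and Lipschitz, and is smooth as a function of $r$. Variation of constants gives a constant $K$, independent of $T$ and of $D\le1$, such that $\|x(t)\|\le K$ on $[0,T]$ whp. We take $K$ large enough that the noiseless flow preserves this ball. On it, $g$ is bounded above and away from zero.

### The active block

The Nevanlinna representation reads $H(\omega)=\omega-\int\nu(ds)/(\omega-s)$, where $\nu$ is a nonzero positive measure on the convex hull of the support of $\rho$. Hence $H>0$, $H'>1$ and $H''<0$ on $(\lambda_+,\infty)$, and $H'\to1$ at infinity. The assumption $-1<\alpha\le1$ gives

$$
\int\frac{\rho(d\lambda)}{(\lambda_+-\lambda)^2}=\infty,\qquad
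H'(\omega)=H(\omega)^2\!\int\frac{\rho(d\lambda)}{(\omega-\lambda)^2}\to\infty\quad(\omega\downarrow\lambda_+).\tag{8}
$$

Indeed, $H'\asymp(\omega-\lambda_+)^{-1-\alpha}$ if $\alpha<0$, while $1/H$ is logarithmic if $\alpha=0$ and bounded if $\alpha>0$.

For $0<\phi<1$, the function $z_\phi$ is therefore strictly convex, with a nondegenerate minimum at some $\omega_\phi>\lambda_+$. As an infimum of increasing affine functions, $\Lambda$ is nondecreasing, concave and continuous on $[0,1]$. It satisfies $\phi\lambda_+\le\Lambda(\phi)\le\lambda_+$. For $0<\phi\le1$ and $z>\Lambda(\phi)$, exactly one $\omega>\lambda_+$ has $z_\phi(\omega)=z$ and $z_\phi'(\omega)>0$.

Let $\operatorname{tr}_\phi$ denote the trace in the *free model*, where $J$ has law $\rho$ and is freely independent of a projection $P$ of trace $\phi$. We define $\rho_\phi$ as the law of $PJP$ on the range of $P$. Its moments are continuous in $\phi$. With $S=P(z-PJP)^{-1}P$, the subordination formula for free compression [16] states that, for every polynomial $p$,

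$$
\operatorname{tr}_\phi[p(J)S]=\int\frac{p(\lambda)}{\omega-\lambda}\,\rho(d\lambda).\tag{9}
$$

To verify this for large $z$, put $X=H(\omega)(\omega-J)^{-1}-1$ and $Y=P/\phi-1$, both of trace zero. Direct multiplication gives $H(\omega)S=(1+Y)(1-XY)^{-1}(1+X)$. In the geometric series for Eq. (9), every term containing $Y$ vanishes by freeness.

Take $p=1$. The root $\omega(z)$ is real analytic for $z>\Lambda(\phi)$. When $\phi<1$, it is analytic in $\sqrt{z-\Lambda(\phi)}$ near that endpoint, with a nonzero linear term. Analytic continuation and Stieltjes inversion show that $\rho_\phi$ ends at $\Lambda(\phi)$ and that Eq. (9) holds for all $z>\Lambda(\phi)$. They also give the density at distance $u$ below the edge:

$$
k(\phi)\sqrt u\,[1+O(u)],\qquad
k(\phi)=\frac{H'(\omega_\phi)}{\pi\phi H(\omega_\phi)^2}\sqrt{\frac{2}{z_\phi''(\omega_\phi)}}.
$$

This is uniform on compact subsets of $0<\phi<1$. Inserting it in Eq. (3) proves that $\mathcal C_\phi(0)<\infty$ and gives Eq. (7), with $A=\sqrt\pi\,k\,\Lambda^{3/2}$.

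The active set depends on $J$, so the free model must be valid for all sets at once. The argument below follows the uniform Hessian bound of Subag [17].

**Lemma 1.** *(a) For a noncommutative polynomial $q(J,P)$, define $\hat q=q_1P+q_0(1-P)$ by $\phi q_1=\operatorname{tr}_\phi[Pq]$ and $(1-\phi)q_0=\operatorname{tr}_\phi[(1-P)q]$. Then*

$$\operatorname{tr}[\Psi q]=\operatorname{tr}[\Psi\hat q]+o_N(1),$$

*uniformly over coordinate projections $P$ and diagonal $\Psi$ with $\|\Psi\|\le1$.*

*(b) For continuous $h$ and $\epsilon>0$ there is $\zeta>0$ such that, whp, every vector $v$ that is constant outside at most $\zeta N$ coordinates satisfies $|\langle v,h(J)v\rangle-\|v\|^2\int h\,d\rho|\le\epsilon\|v\|^2$.*

*Proof.* A function on $SO(N)$ with Lipschitz constant $\ell$ in the Frobenius norm deviates from its mean by $\epsilon$ with probability at most $2e^{-N\epsilon^2/C\ell^2}$ [18].

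In (a), $\ell=O(N^{-1/2})$. By linearity it suffices to take $\Psi$ with entries $\pm1$, so a union bound over $4^N$ pairs $(P,\Psi)$ applies. By permutation invariance, the expected diagonal of $q$ is constant on the active set and on its complement. The two constants are given by the asymptotic freeness of a Haar-rotated matrix from a deterministic one [19].

In (b), $\ell=O(1)$ for a unit vector $v$. The vectors in question fill $\binom N{\lfloor\zeta N\rfloor}$ subspaces of dimension at most $\zeta N+1$. A union bound over $1/4$-nets of their unit spheres applies when $\zeta$ is small. ∎

By polynomial approximation, (a) extends to the continuous functions of $PJP$ and the exponentials of $JP$ used below, uniformly in bounded parameters.

### Approximate fixed points

Put $b=g(I-m\bar r)$, so that

$$
x=\kappa Jr+b\mathbf 1-F.\tag{10}
$$

**Lemma 2.** *There are $0<\delta\le\delta_0$, and for every $\zeta>0$ an $\epsilon>0$, such that whp every $x$ with $\|x\|\le K$ satisfies the following.*

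*(a) If $\|F\|\le\delta_0$, then $\phi\ge\delta_0$ and $\min_\beta\|Jr-\beta r\|\ge\delta_0$.*

*(b) If $\|F\|\le\delta$ and $|R-1|\le\delta$, then $\phi\le1-\delta$.*

*(c) If $\|F\|\le\epsilon$, then at most $\zeta N$ neurons have $|x_i|\le\epsilon$.*

*Proof.* (a) Averaging Eq. (10) and using $\bar x\le\bar r$ gives

$$gI\le(1+gm)\bar r+\kappa|\langle\mathbf 1,Jr\rangle|+\|F\|.$$

Thus $\bar r$, $\langle\mathbf 1,Jr\rangle$ and $\|F\|$ cannot all be small. If $\phi$ is small, then $\bar r\le K\sqrt\phi$ is small, and so is $\langle\mathbf 1,Jr\rangle$ by Lemma 1(b) and polarization.

Suppose instead that $\|Jr-\beta r\|\le u^2$, where we may take $|\beta|\le\|J\|$. Let $\Pi$ be the spectral projection of $J$ on $[\beta-u,\beta+u]$. Then $\bar r\le K\|\Pi\mathbf 1\|+u$. The spectral measure of $\mathbf 1$ converges to the atomless law $\rho$, so this is small for small $u$, uniformly in $\beta$. So is $\langle\mathbf 1,Jr\rangle=\beta\bar r+O(u^2)$.

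(b) Suppose $\phi>1-\delta$. The vector $v=(b\mathbf 1+r-x)/\kappa$ is constant on the active set. By Eq. (10), $v=(\lambda_+-J)r$ up to an error that vanishes with $\delta$, because $1/\kappa=\Lambda(\phi)/R$. Apply Lemma 1(b) to $h(\lambda)=[(\lambda_+-\lambda)^2+u^2]^{-1}$, and use (a) to bound $\|v\|$ from below. For $\delta$ small depending on $u$, this gives $\delta_0^2\int h\,d\rho\le K^2+1$. That contradicts Eq. (8) if $u$ is small.

(c) Suppose the set $Z=\{i:|x_i|\le\epsilon\}$ has more than $\zeta N$ elements. The ball of radius $K$ in the space of vectors vanishing on $Z$ has a fixed $\epsilon$-net with at most $(3K/\epsilon)^{(1-\zeta)N}$ points. One of these points, $y$, is within $2\epsilon$ of $x$, so $\|F(y)\|\le C\epsilon$.

By (a), the component of $Jy_+$ orthogonal to $y_+$ has norm at least $\delta_0$. It also lies within $C\epsilon$ of a point determined by $y$ alone. For fixed $y$, and given its norm, this component is uniform on a sphere of dimension $N-2$. The total probability is therefore at most $2^N(3K/\epsilon)^{(1-\zeta)N}(C\epsilon)^{N-2}$, which tends to zero for small $\epsilon$. ∎

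The same reasoning shows why linear neurons fail. At a fixed point with $r=x$ and $\kappa\lambda_+\to1$, the argument for (b) forces $b\to0$, and hence $\bar x\to I/m$. But $x$ is then an approximate eigenvector of $J$, which forces $\bar x\to0$.

### Noise removes unstable modes

The network has an energy of Hopfield type [20]:

$$
E(r)=\tfrac14(\sigma^2+\|r\|^2)^2-\tfrac c2\langle r,Jr\rangle+\tfrac m2\bar r^2-I\bar r,\qquad
\nabla E=\frac{r-x-F}{g}.
$$

Without noise, $\dot r=PF$ almost everywhere and $\dot F=-F+O(\|\dot r\|)$. Therefore

$$
\dot E\le-\sigma^2\|\dot r\|^2,\qquad \frac d{dt}\|F\|^2\le-\|F\|^2+C\|\dot r\|^2.\tag{11}
$$

Divide time into $n=\lfloor T/L\rfloor$ windows of length $L\ge2$. A subscript $k$ marks the value at $t_k=kL$, and $[\,\cdot\,]$ applied to such a sequence is its average over $0\le k<n$. Constants $C_L$ may depend on $L$. From here on, $o(1)$ denotes a quantity bounded whp by a deterministic function that is independent of $k$ and $T$, and that vanishes as $D\to0$ at fixed $L$. In particular, $o_N(1)$ is $o(D)$.

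Put $f_k=\|F(x_k)\|$, and call window $k$ *quiet* if $f_k\le D^{1/4}$. Let $v(s)$, $0\le s\le L$, be the noiseless trajectory from $x_k$, and put $W_k=\int_0^L\|\frac{d}{ds}v_+\|^2ds$. Define the linear fluctuation $\eta$ by

$$
d\eta=(-1+\kappa_kJP_k)\eta\,ds+\sqrt2\,dB(t_k+s),\qquad \eta(0)=0.
$$

**Lemma 3.** *In a quiet window only $o(1)N$ neurons change sign, and uniformly in $s$,*

$$
r(t_k+s)=v_+(s)+\sqrt D\,P_k\eta(s)+o(\sqrt D).\tag{12}
$$

*Let $U_k=\phi_k\int e^{-2L(1-\kappa_k\lambda)}\rho_{\phi_k}(d\lambda)$ in quiet windows, and $U_k=0$ otherwise. For $D$ small depending on $L$, and $n\ge1/D$, whp*

$$
[W]\le CD,\qquad [U]\le C,\qquad [f^2]\le C_LD.\tag{13}
$$

*Proof.* By Doob's inequality and the law of large numbers, the vector with entries $\sup_s|B_i(t_k+s)-B_i(t_k)|$ has norm at most $3\sqrt L$ whp. Gronwall's inequality gives, in every window,

$$\|x(t_k+s)-v(s)\|\le C_L\sqrt D,\qquad \|F(v(s))\|\le C_Lf_k.$$

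Integrating the equations of motion, the vector of maximal displacements of the individual neurons has norm at most $C_L(f_k+\sqrt D)$, both for $x$ and for $v$. Lemma 2(c) then proves the claim about signs.

In a quiet window, fix $\zeta$ and take $\epsilon$ from Lemma 2(c). Let $Z$ contain the neurons with $|x_{k,i}|\le\epsilon$ or $\sup_s|v_i(s)-x_{k,i}|\ge\epsilon/2$. This set is known at time $t_k$, and $|Z|/N\le\zeta+C_L\sqrt D/\epsilon^2$. Define the 3-Lipschitz function

$$\mathcal N(y)=\|1_Zy\|+2\|(|y|-\epsilon/4)_+\|.$$

It bounds the norm of $y$ on the coordinates where $x_k$, $v$ and $v+y$ do not share a sign. Hence

$$
\|(v+y)_+-v_+-P_ky\|\le\mathcal N(y),\qquad
\langle v_+-v,(v+y)_+\rangle\le\mathcal N(y)^2.\tag{14}
$$

Given $J$ and the past, $\eta(s)$ is a centered Gaussian vector whose covariance has norm at most $C_L$. Its overlap with any bounded vector known at $t_k$ is $o_N(1)$, and its bounded quadratic forms and Lipschitz functions concentrate. By equicontinuity, these statements are uniform in $s$. Second and fourth moments give

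$$\mathcal N(\sqrt D\eta)\le C_L\sqrt D\,(\sqrt\zeta+D^{1/4}/\epsilon).$$

Since $\zeta$ is arbitrary, the first error in Eq. (14) is $o(\sqrt D)$ for $y=\sqrt D\eta$. The rank-two part of the Jacobian acts only through overlaps, so

$$F(v+\sqrt D\eta)-F(v)=\sqrt D(-1+\kappa_kJP_k)\eta+o(\sqrt D).$$

Gronwall's inequality gives $x=v+\sqrt D\eta+o(\sqrt D)$. Applying Eq. (14) with $y=x-v$ proves Eq. (12).

Next expand $E(r_{k+1})$ about $v_+(L)$, with increment $\Delta r=r_{k+1}-v_+(L)$. The linear term is $\langle v_+-v-F(v),\Delta r\rangle/g$. By Eqs. (12) and (14), it is $o(1)(D+f_k^2)$. The cubic remainder is $o(D)$. The quadratic term is

$$
\frac D{2g_k}\langle P_k\eta,(1-\kappa_kJ)P_k\eta\rangle+o(D)=\frac D{2g_k}(\phi_k-U_k)+o(D).
$$

Here we used Lemma 1(a) and the fact that $P_k\eta$ is an Ornstein–Uhlenbeck process on the active block. Its mode of rate $\mu$ has variance $(1-e^{-2\mu L})/\mu$ at time $L$. Together with Eq. (11), this yields

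$$
E_{k+1}-E_k\le-\sigma^2W_k-\tfrac12\sigma^2DU_k+CD+o(1)(D+f_k^2).\tag{15}
$$

In any window, $\langle v_+-v,(v+y)_+\rangle\le\|y\|^2$, so the noise raises the energy by at most $C_L(\sqrt Df_k+D)$. This is $o(1)f_k^2$ when $f_k>D^{1/4}$. Thus Eq. (15) also holds in windows that are not quiet.

The second inequality in Eq. (11) gives $f_{k+1}^2\le\frac12f_k^2+CW_k+C_LD$, and therefore $[f^2]\le C[W]+C_LD$. Sum Eq. (15) over $k$. The energy is bounded, and the $o(1)$ terms can be absorbed for small $D$. This proves Eq. (13). ∎

By Eq. (13), all but a fraction $C_L\sqrt D$ of the windows are quiet. Fix $\gamma>0$. A quiet window with $R_k\ge1+\gamma$ has $U_k\ge e^{\gamma L}/C_\gamma$. This holds because $\phi_k\ge\delta_0$ and because, by compactness, $\rho_\phi$ has uniformly positive mass within any fixed distance of its edge. Since $R$ is bounded,

$$
[(R-1)_+]\le\gamma+C_\gamma e^{-\gamma L}+o(1).\tag{16}
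$$

### A sum rule

An energy argument cannot exclude a gap, since a gapped minimum would hold the trajectory. Instead we use the regular dependence of the trajectory on $J$. Let $\Phi(t,s)$ be the propagator of the Jacobian along the noisy trajectory. For a matrix $X$ and a vector $y$, define

$$
\mathcal B(X,y)=\int_0^t\kappa(s)\Big\{\operatorname{tr}[X\Phi(t,s)]\,\langle Jr(s),y\rangle-\operatorname{tr}[X\Phi(t,s)J]\,\langle r(s),y\rangle\Big\}\,ds.
$$

**Lemma 4.** *Fix $t>0$, a polynomial $p$, and a function $\psi$ that is either in $C^1_c(\mathbb R)$ or the rectifier. Write $p=p(J)$, $\psi=\psi(x(t))$ and $\psi'=\operatorname{diag}\psi'(x(t))$. With $r$ and $P$ evaluated at time $t$,*

$$
\mathcal B(\psi',pr)=\mathcal B(pP,\psi)+\langle pr,\psi\rangle-(\operatorname{tr}p)\langle r,\psi\rangle+o_N(1).\tag{17}
$$

*Proof.* Let $A_{jk}=e_je_k^T-e_ke_j^T$, and let $\partial_{jk}$ differentiate along $O\mapsto e^{uA_{jk}}O$. Then $\partial_{jk}J=A_{jk}J-JA_{jk}$.

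Index the pairs $j<k$ by $a$, and let $(Y_a)$ be Lipschitz functions on $SO(N)$. For smooth $Y$, two integrations by parts give

$$
\mathbb E\Big(\sum_a\partial_aY_a\Big)^2=\mathbb E\sum_{a,a'}\Big(\partial_{a'}Y_a\,\partial_aY_{a'}-Y_a[\partial_a,\partial_{a'}]Y_{a'}\Big).
$$

The Killing form in this basis is $-2(N-2)$ times the identity. The commutator term is thus at most $\sqrt{2N}\,|Y||\partial Y|$, where $|\cdot|$ is the unnormalized Euclidean norm. By approximation, all Lipschitz $Y$ satisfy

$$
\mathbb E\Big(\sum_a\partial_aY_a\Big)^2\le2\,\mathbb E|\partial Y|^2+N\,\mathbb E|Y|^2.\tag{18}
$$

Condition on the initial state and the noise. Whp the bound $\|x(s)\|\le K$ then holds for every $O$, and $x(t)$ is Lipschitz in $O$. By Girsanov's theorem, $x(s)$ has a density for each $O$ and each $s>0$. Consequently, for almost every noise path and almost every $O$, no coordinate vanishes at time $t$ or on a set of earlier times of positive measure. Differentiating the equation of motion gives

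$$
\partial_{jk}x(t)=\int_0^t\kappa(s)\Phi(t,s)\big[A_{jk}Jr(s)-JA_{jk}r(s)\big]ds.
$$

We also have $\partial_{jk}\psi=\psi'\partial_{jk}x$ and $\partial_{jk}(pr)=A_{jk}pr-pA_{jk}r+pP\,\partial_{jk}x$.

Take $Y_{jk}=N^{-2}[\psi_j(pr)_k-\psi_k(pr)_j]$. Since $\|\Phi\|\le e^{Ct}$, we have $|Y|^2=O(N^{-2})$ and $|\partial Y|^2=O(N^{-1})$. By Eq. (18),

$$N^{-2}\sum_{j,k}\partial_{jk}\big[\psi_j(pr)_k\big]=o_N(1).$$

Each derivative above is a sum or integral of terms $XA_{jk}y$ with bounded $X$ and $y$. For such a term and any bounded vector $w$,

$$N^{-2}\sum_{j,k}(XA_{jk}y)_j\,w_k=(\operatorname{tr}X)\langle y,w\rangle+O(1/N).$$

The sum of $(XA_{jk}y)_kw_j$ has the opposite sign. Collecting terms gives Eq. (17). ∎

### The gap closes

A lasting gap would erase the early part of the integral $\mathcal B$. We show that the remainder is incompatible with $c\ge c_{crit}$. This is a rigorous use of the idea of long-term memory in Refs. [8, 9].

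We first bound $X(t)=\Phi(t,s)$ across a quiet window, where some neurons do change sign. Let $P^*$ project on all neurons active at any time in the window, and put $\beta=\Lambda(\operatorname{tr}P^*)=\Lambda(\phi_k)+o(1)$. By Lemma 1(a), $P^*JP^*$ is within $o_N(1)$ in $\|\cdot\|_2$ of a bounded symmetric matrix $M\le\beta$. Since $\|X\|\le e^{CT}$, both this error and the rank-two terms are negligible in $\|\cdot\|_2$, and

$$\frac d{dt}P^*X=\big[-1+\kappa(t)MP(t)\big]P^*X+o_N(1).$$

Following Centorrino *et al.* [21], put $\Theta=1+\sqrt{1-M/\beta}$. Then $1\le\Theta\le C$ and $M=\beta(2\Theta-\Theta^2)$. For every orthogonal projection $P$,

$$\langle y,\Theta^{-1}MP\Theta y\rangle=\beta\big(2\langle y,P\Theta y\rangle-\|P\Theta y\|^2\big)\le\beta\|y\|^2.$$

Thus $\|\Theta^{-1}P^*X\|_2$ grows at rate at most $R_k-1+o(1)$. Inserting this in $\dot X=-X+\kappa JP(t)P^*X+o_N(1)$ gives, for $t'\le t''$ in the window and small $D$,

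$$
\|X(t'')\|_2\le C_0L\,e^{(R_k-1)(t''-t')}\|X(t')\|_2+o_N(1).\tag{19}
$$

We take the constant $C_0\ge1$ larger than the Lipschitz constant of $F$. Define

$$\ell_k=R_k-1+\frac{\log(C_0L)}L$$

in quiet windows, and $\ell_k=C_0$ otherwise. Up to $o_N(1)$, window $k$ multiplies $\|X\|_2$ by at most $e^{L\ell_k}$.

**Lemma 5.** *Let $c\ge c_{crit}$ and $0<\gamma<1$. For all large $L$, all $D$ small depending on $L$, and every $n\geq1$, we have $[\ell]\ge-\gamma$ whp.*

*Proof.* Suppose $[\ell]<-\gamma$. Let $k+1$ minimize the partial sum $\sum_{j<i}(\ell_j+\gamma)$ over $0\le i\le n$. Then $k\ge0$ and

$$\sum_{j=i}^k\ell_j\le-\gamma(k-i+1)\qquad(0\le i\le k).$$

In particular, window $k$ is quiet and $R_k\le1-\gamma$. Put $t=t_{k+1}$. For $s$ in an earlier window $j$, the bounds above give $\|\Phi(t,s)\|_2\le C_0Le^{-\gamma L(k-j)}+o_N(1)$. Hence

$$
\int_0^{t_k}\|\Phi(t,s)\|_2\,ds\le\frac{C_0L^2}{e^{\gamma L}-1}+o_N(1).\tag{20}
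$$

Within window $k$, Lemma 3 allows us to freeze $\kappa$, $r$ and $P$ at their values at time $t$. Duhamel's formula then replaces $\Phi(t,s)$ by $e^{(t-s)(\kappa JP-1)}$, with an error $o(1)$ in $\|\cdot\|_2$. Lemma 1(a) evaluates the resulting traces in the free model. There $\|e^{s(\kappa JP-1)}\|\le C(1+s)e^{-\gamma s/2}$, so the time integral converges as $L\to\infty$ to $\Gamma=(1-\kappa JP)^{-1}$.

Now suppose that the lemma fails. We can choose $L\to\infty$, then $D\to0$ and $N\to\infty$ sufficiently fast, together with realizations for which $[\ell]<-\gamma$ and all the errors above vanish. By a diagonal choice, Eq. (17) holds in the limit for all monomials $p$, for the rectifier, and for a countable dense family in $C_c^1$. Likewise, Lemma 2(c) holds for a sequence $\zeta\to0$.

Along this sequence $\|F(x(t))\|\to0$. Pass to a subsequence on which $\phi$, $\bar r$ and $Q=\|r\|^2$ converge, together with the empirical law of $x(t)$ and the spectral measure of $r$ with respect to $J$. From now on, all symbols denote limits. By Lemma 2, $\phi>0$, $Q>0$, and the law of $x$ has no atom at zero. Also $z=1/\kappa>\Lambda(\phi)$.

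Let $\omega$ be the root associated with $z$, write $H=H(\omega)$ and $H'=H'(\omega)$, and put $\chi=z/(\phi H)$. In Eq. (17) we may substitute

$$\mathcal B(X,y)=\kappa\operatorname{tr}[X\Gamma]\,\langle Jr,y\rangle-\kappa\operatorname{tr}[X\Gamma J]\,\langle r,y\rangle,$$

with the traces evaluated through Lemma 1(a). Since $\kappa P\Gamma=S$ and $\Gamma=1+JS$, Eq. (9) gives

$$
\operatorname{tr}_\phi[P\Gamma]=\frac zH,\qquad
\operatorname{tr}_\phi[P\Gamma J]=\frac{z(\omega-H)}H,\qquad
\operatorname{tr}_\phi[\Gamma J]=\frac{\omega(\omega-H)}H.
$$

Using $S(1-P)=0$ and $\omega-z=(1-\phi)H$, we obtain

$$
\hat\Gamma=\chi P+(1-P),\qquad \widehat{\Gamma J}=(\omega-H)\hat\Gamma,\qquad \kappa(\omega-H)=1-\frac1\chi.\tag{21}
$$

*The mean drive is positive.* Take $\psi$ to be the rectifier. By Eq. (9), the sum rule becomes

$$
\frac1H\langle r,p(J)(\omega-J)r\rangle=\langle r,(\omega-J)r\rangle\int\frac{p(\lambda)}{\omega-\lambda}\,\rho(d\lambda).
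$$

Because $J$ has no upper outliers, the spectral measure of $r$ is supported in $(-\infty,\lambda_+]$. We may therefore let $p$ approximate $(\omega-\lambda)^{-1}$, which gives $\langle r,(\omega-J)r\rangle=QH/H'$. On the other hand, Eq. (10) gives $\langle r,(z-J)r\rangle=zb\bar r$. Subtracting,

$$
zb\bar r=\frac{QH}{H'}-(1-\phi)HQ=\frac{QH}{H'}\,z_\phi'(\omega)>0.\tag{22}
$$

Thus $b>0$, that is, $I>m\bar r$.

*The local fields are Gaussian.* Take $p=1$. Let $y=x/\chi$ when $x>0$ and $y=x$ otherwise. By Eqs. (10) and (21), $\kappa(J-\omega+H)r=y-b\mathbf 1$. Writing $\mathbb E$ for the limiting average over neurons, the sum rule becomes

$$
\mathbb E[(y-b)\psi(x)]=V\,\mathbb E\big[\psi'(x)(\chi1_{x>0}+1_{x<0})\big],
$$

where

$$
\phi\chi V=\frac Q\chi-b\bar r=\kappa QH\Big(1-\frac1{H'}\Big)>0.\tag{23}
$$

There is no atom at zero, so the identity extends to $\psi(x)=\theta(y)$ with $\theta\in C^1_c$. It then reads $\mathbb E[(y-b)\theta(y)]=V\,\mathbb E\theta'(y)$. This is Stein's characterization of the Gaussian law of mean $b$ and variance $V$.

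Since $b>0$, we have $\phi=\mathbb P(y>0)>1/2$. Moreover, $\bar r=\chi\mathbb Ey_+$. The Gaussian identity $\mathbb Ey_+^2=V\phi+b\,\mathbb Ey_+$ and Eq. (23) give $Q=\chi^2\mathbb Ey_+^2$.

At fixed $V$, the ratio $(\mathbb Ey_+)^2/\mathbb Ey_+^2$ equals $1/\pi$ at $b=0$. Its derivative in $b$ has the sign of $\mathbb P(y>0)\,\mathbb Ey_+^2-(\mathbb Ey_+)^2$, which is nonnegative by the Cauchy–Schwarz inequality. Hence $Q\le\pi\bar r^2<\pi I^2/m^2$, and

$$c\,\Lambda(1/2)\le c\,\Lambda(\phi)<cz=\sigma^2+Q<\sigma^2+\frac{\pi I^2}{m^2}.$$

This contradicts Eq. (4). ∎

We now combine Lemma 5 with Eq. (16), using $|u|=2u_+-u$. For large $L$ and then small $D$, this gives $[|R-1|]\le4\gamma$ whp. In quiet windows, $R(t)=R_k+o(1)$ and $\|F(x(t))\|=o(1)$. Since $\gamma$ is arbitrary, Markov's inequality and Lemma 2(a,b) prove Eq. (5). The condition $n\ge1/D$ follows from $T\ge D^{-2}$ when $D$ is small.

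### Correlations

Fix $\tau_0$ and choose a new, large window length $L$. The deterministic drift in window $k$ satisfies

$$\int_0^{L-\tau_0}\sup_{\tau\le\tau_0}\|v_+(s+\tau)-v_+(s)\|^2\,ds\le\tau_0^2W_k.$$

The constant in the bound $[W]\le CD$ does not depend on $L$. The supremum therefore exceeds $D/\sqrt L$ on at most a fraction $C\tau_0^2/\sqrt L$ of the times.

Discard those times, the windows that are not quiet, the last incomplete window, and the times with $s<\sqrt L$ or $s>L-\tau_0$. Also discard the times at which Eq. (5) fails with tolerance $\gamma$, where $\gamma$ may depend on $L$. At each remaining time $t=t_k+s$, Eq. (12) gives

$$D^{-1/2}\|r(t+\tau)-r(t)\|=\|P_k[\eta(s+\tau)-\eta(s)]\|+O(L^{-1/4})+o(1).$$

By Gaussian concentration and Lemma 1(a), the square of the first term on the right is

$$
\phi_k\int\frac{2(1-e^{-\mu\tau})-(1-e^{-\mu\tau})^2e^{-2\mu s}}{\mu}\,\rho_{\phi_k}(d\lambda)+o_N(1),\qquad\mu=1-\kappa_k\lambda.
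$$

Replacing $\kappa_k$ by $1/\Lambda(\phi_k)$ changes this by at most $C_L\gamma+o(1)$. After the replacement $\mu\ge0$, so the term containing $s$ is at most $\tau_0^2\sup_{\mu\ge0}\mu e^{-2\mu s}\le\tau_0^2/\sqrt L$.

What remains is $2\phi_k[\mathcal C_{\phi_k}(0)-\mathcal C_{\phi_k}(\tau)]$. This is bounded by $2\tau_0$ and is continuous in $\phi_k=\phi(t)+o(1)$. Choosing $L$ large, then $\gamma$ small, and then $D$ small proves Eq. (6) and completes the proof of the theorem. ∎

## Discussion

A linear network has only its gain with which to approach the stability edge, and a tonic input keeps that gain below the critical value. A rectified network also adjusts how many neurons are active. The theorem shows that the two adjustments together enforce $cg\Lambda(\phi)=1$, for any positive input and inhibition, once $c\ge c_{crit}$. For the GOE this gives a relation between sparseness and pooled activity, $\phi=(\sigma^2+\|r\|^2)^2/4c^2$.

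The silent neurons also explain the exponent. Deleting a finite fraction of the rows and columns turns every edge with $-1<\alpha\le1$ into a square root, and Lemma 2 guarantees that a marginal state does delete a finite fraction. Within this class, a measured $t^{-1/2}$ decay therefore carries no information about the edge of the full connectivity spectrum.

The result has definite limits. It concerns the bulk of the Jacobian and allows $o(N)$ outlying eigenvalues. The range of lags in Eq. (6) grows without bound as $D\to0$, but we give no rate. We expect a gapped phase for all $c<c_{crit}$, but have not proved that the threshold is sharp. We do not treat edges with $\alpha>1$, for which Eq. (8) fails, or a gain with its own time constant as in Ref. [3]. Finally, the energy balance requires symmetric couplings. Random asymmetry is known to change the long-time correlations in spherical and linear models [22], so we do not expect the theorem to carry over to it unchanged.
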